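# Two-sided feasibility conditions for approximation-free control with performance and input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much input an unknown strict-feedback system of order $n\ge2$ needs to satisfy prescribed performance and input constraints (PIC). The drifts, gains, disturbances and reference may vary in time within known bounds. We first weaken the feasibility condition of Mishra and Jagtap and derive a finite test that is convex once a settling time is fixed. We then prove a converse, assuming that the prescribed accuracy is at most half the bound on the reference. If any causal controller meets the PIC, then the test is passed with the same performance function, a slightly smaller initial output error, and an input bound enlarged by a factor depending only on $n$ and on that loss. Finally, for a start at rest with zero error and in the high-accuracy limit, we show that the best normalized accuracy is $2n/\pi+O(n^{2/3})$ when the virtual control gains are known. It is exponential in $n$ when they share any fixed relative uncertainty.

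**Index Terms.** Feasibility, input constraints, performance limits, prescribed performance.

## I. Introduction

A tracking specification is useful only if the actuator can deliver it. For an unknown system, this must be decided from a few bounds on the dynamics. A feasibility condition should therefore certify a controller, and it should not demand much more input than the task requires.

Prescribed performance control [2] and funnel control [3] enforce error bounds without approximating the dynamics. Under saturation, one line of work modifies the error bound online [4], [5]. Another keeps the bound and gives sufficient conditions on the input level [6]–[8]. In [8] the transient and steady-state demands add, but the uncertainty is matched and higher derivatives of the reference are available. Funnels and controllers have also been learned from data [9].

The closest work is that of Mishra and Jagtap [1]. It gives a sufficient condition for strict-feedback systems of any order with unmatched uncertainty. Less is known about necessity. A necessary condition in the scalar case is discussed in [3]. Dong, Guo and Berger [10] compute the least input for a scalar position–velocity system by a braking argument. Invariant-set methods [11] describe feasibility through sets that must be computed for each problem. To our knowledge, no explicit condition of arbitrary order for the class in [1] has been matched by a converse. Our contributions are the following.

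1. We give a feasibility condition that covers every case certified by [1, Theorem 1] (Theorem 1).
2. We reduce it to a finite test and prove a converse against all causal controllers, with a loss factor independent of the plant bounds and the performance function (Theorem 2). The converse needs an accuracy of at most half the reference bound and gives up a small fraction of the initial output error. The condition of [1] has no such converse (Corollary 1, Proposition 1).
3. For a start at rest with zero error and high accuracy, we determine how the best accuracy grows with the order. The growth is linear, with sharp constant $2/\pi$, for known virtual gains, and exponential for uncertain ones (Theorem 3).

All lower bounds concern the worst case over time-varying uncertainty; see Remark 1. The recursive controller structure comes from [1], [2], and polynomial time scalings are familiar from prescribed-time control [12]. The converse adapts Landau's argument for intermediate derivatives [13]. The constant $2/\pi$ is obtained from Butterworth polynomials [14] and a gain–phase argument in the spirit of Bode [15].

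Section II states the problem, and Section III gives the controllers and main results. Section IV contains the proofs, Section V an example, and Section VI the conclusion.

**Notations:** $\mathbb N_n=\{1,\dots,n\}$, $u_+=\max(u,0)$, and $\operatorname{sat}u=\max(-1,\min(u,1))$. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1,\|\cdot\|_2$ are $L^1$ and $L^2$ norms. The letter $C$ denotes absolute constants. Relations involving derivatives hold almost everywhere.

## II. Preliminaries and the Problem Statement

Let $n\ge2$ and consider

$$\dot\xi_i=f_i(t,\bar\xi_i)+g_i(t,\bar\xi_i)\xi_{i+1}+d_i(t),\qquad i\in\mathbb N_n,\tag{1}$$

where $\bar\xi_i=(\xi_1,\dots,\xi_i)$, the output is $\xi_1$, and $\xi_{n+1}=\upsilon$ is the input. The unknown functions are piecewise continuous in $t$ and locally Lipschitz in the state, uniformly on bounded time intervals. Given a reference $y_d$, put $x_1=\xi_1-y_d$ and $x_i=\xi_i$ for $i\ge2$, and write $x=(x_1,\dots,x_n)$.

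*Control Goal:* Let $\psi$ be continuous and nonincreasing with limit $q>0$, and let $\bar\upsilon>0$. We require bounded closed-loop signals and

$$|x_1(t)|<\psi(t),\qquad|\upsilon(t)|<\bar\upsilon\qquad(t\ge0).\tag{2}$$

The usual performance function is

$$\psi(t)=(p-q)e^{-\mu t}+q,\qquad p\ge q,\quad\mu>0.\tag{3}$$

The constants in the following assumptions are known.

**Assumption 1.** $|f_i(t,\bar\xi_i)|\le k_i\|\bar\xi_i\|$.

**Assumption 2.** $0<\underline g_i\le g_i(t,\bar\xi_i)\le\bar g_i$.

**Assumption 3.** The reference is Lipschitz, with $|y_d|\le\bar v_0$ and $|\dot y_d|\le r_0$, where $\bar v_0,r_0>0$.

**Assumption 4.** $|d_i(t)|\le\bar d_i$.

With $G_0=H_0=1$, define

$$\begin{gathered}\rho_i=\bar g_i/\underline g_i,\qquad G_i=\prod_{j\le i}\underline g_j,\qquad H_i=G_i^{-1}\prod_{j\le i}\rho_j^{\,i-j},\\ w_1=r_0+\bar d_1+k_1\bar v_0,\qquad w_i=\bar d_i+k_i\bar v_0\quad(i\ge2).\end{gathered}\tag{4}$$

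Fix $x(0)$ and $y_d(0)$. A *scenario* is a choice of $(f,g,d,y_d)$ satisfying Assumptions 1–4. A *causal controller* assigns a measurable input to each scenario, so that scenarios that coincide on $[0,t_1)$ receive inputs that coincide on $[0,t_1)$. This is the nonanticipating strategy of differential games [16]. It includes every well-posed deterministic feedback, whether adaptive, predictive or learning-based.

A controller *achieves* $(\psi,\bar\upsilon)$ if (2) holds in every scenario. We write $U^*$ for the infimum of the achievable values of $\bar\upsilon$.

**Remark 1.** The bounds above are those of [1]. There, $f_i$ and $g_i$ are time invariant and $y_d$ is continuously differentiable. Our sufficient conditions apply to that subclass. Our lower bounds on $U^*$ use scenarios that switch in time, and are claimed only for the class defined here.

## III. Controller Design

### A. Philosophy behind the design

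In [1], each virtual control has a constant amplitude. That amplitude must be large enough for the transient, and it is later applied across the narrow steady-state funnel. The resulting fast virtual control must be followed by the next stage, so the cost compounds.

We let the amplitudes shrink with the funnels. We also estimate $g_i\xi_{i+1}$ as a single term. Its sign is known at the funnel boundary, so only $\underline g_i$ is needed there.

### B. Proposed approximation-free controller

Choose bounded Lipschitz functions $\psi_i,\alpha_i$ with positive infima, such that $\psi_1\le\psi$ and $\alpha_n\le\bar\upsilon$. Choose $\ell_i$-Lipschitz maps $\sigma_i$ with $|\sigma_i|<1$ on $(-1,1)$ and $\sigma_i(\theta)=\operatorname{sgn}\theta$ for $|\theta|\ge1$. Starting from $\upsilon_0=y_d$, set

$$z_i=\xi_i-\upsilon_{i-1},\qquad\theta_i=z_i/\psi_i,\qquad\upsilon_i=-\alpha_i\sigma_i(\theta_i),\qquad\upsilon=\upsilon_n.\tag{5}$$

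With $\alpha_0=\bar v_0$ and $\psi_{n+1}=0$, define the functions of time

$$\begin{aligned}F_i&=k_i\|(\psi_1+\alpha_0,\dots,\psi_i+\alpha_{i-1})\|+\bar d_i,\\R_i&=F_i+r_{i-1}+|\dot\psi_i|,\\r_i&=|\dot\alpha_i|+\frac{\ell_i\alpha_i}{\psi_i}\big(R_i+\bar g_i(\alpha_i+\psi_{i+1})\big).\end{aligned}\tag{6}$$

**Theorem 1.** Under Assumptions 1–4, suppose that $|z_i(0)|<\psi_i(0)$ and

$$R_i(t)\le\underline g_i\big(\alpha_i(t)-\psi_{i+1}(t)\big)\quad\text{for a.e. }t\ge0\tag{7}$$

for every $i\in\mathbb N_n$. Then (5) achieves $(\psi,\bar\upsilon)$, and all closed-loop signals are bounded.

*Proof:* See Section IV-B.

Condition (7) can be reduced to finitely many inequalities. Fix $\eta\in(0,1/4]$. For a vector $a$ with positive entries, let

$$N_i(a)=3k_i\sum_{j\le i}a_j+\frac{8\bar g_{i-1}}{\eta}\frac{a_i^2}{a_{i-1}},\tag{8}$$

where the last term is omitted for $i=1$. Put $N_i(0)=0$. The *test* asks for $T>0$, $a\in(0,\infty)^{n+1}$ and $b\in(0,\infty)^{n+1}\cup\{0\}$ such that

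$$\underline g_ia_{i+1}\ge N_i(a)+w_i\qquad(i\in\mathbb N_n),\tag{9a}$$

$$\underline g_ib_{i+1}\ge N_i(b)+3nb_i/T\qquad(i\in\mathbb N_n),\tag{9b}$$

$$a_1\le q,\qquad a_1+b_1\le\psi(T),\qquad a_{n+1}+b_{n+1}\le\bar\upsilon.\tag{9c}$$

For fixed $T$, these are second-order cone constraints. The vector $a$ accounts for the steady state, and $b$ for the transient. With $s=(1-t/T)_+$, the associated design is

$$\begin{gathered}\psi_i=a_i+b_is^{n+1-i}\ \ (i\le n),\qquad\alpha_i=2\psi_{i+1}\ \ (i<n),\\\alpha_n=a_{n+1}+b_{n+1},\qquad\sigma_i(\theta)=\operatorname{sgn}(\theta)\operatorname{sat}\frac{(|\theta|-1+\eta)_+}{\eta}.\end{gathered}\tag{10}$$

**Theorem 2.** Let Assumptions 1–4 hold and put $\kappa=(44+3n)/\eta$.

(i) If (9) holds, then (5), (10) achieves $(\psi,\bar\upsilon)$, with bounded signals, from every initial state satisfying $|x_i(0)|\le(1-\eta)b_i$ for $i\in\mathbb N_n$.

(ii) Let $q\le\bar v_0/2$, and suppose that some causal controller achieves $(\psi,U)$ from $x(0)=x^0$. Then (9) has a solution with

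$$\bar\upsilon=\kappa^{n(n+1)/2}U,$$

for which the initial set in (i) contains the box

$$|x_1(0)|\le(1-3\eta)|x^0_1|,\qquad|x_i(0)|\le|x_i^0|\quad(i\ge2).$$

*Proof:* See Section IV-C.

**Remark 2.** The factor in (ii) is large and has not been optimized, so the test is not an exact characterization. The factor is, however, independent of $\psi$, $x^0$ and every constant in Assumptions 1–4. If $x_1^0=0$, nothing is lost in the initial state.

**Corollary 1.** Let all $k_i=0$. Let $\psi$ be given by (3) with $p\ge8q$ and $q\le\bar v_0/2$, and let $x(0)=(p/2,0,\dots,0)$. Then

$$U^*\asymp H_n\,(p\mu^n+q\lambda^n),\qquad\lambda=\max_{j\in\mathbb N_n}\Big(\frac{w_j}{\underline g_jH_jq}\Big)^{1/j},\tag{11}$$

where $\asymp$ means that the ratio lies between positive constants depending only on $n$. If also $\bar d_i=0$ for $i\ge2$, then $\lambda=w_1/q$.

To compare with [1], we restate its hypothesis. It takes $\psi_i=(p_i-q_i)e^{-\mu_it}+q_i$ with $\psi_1=\psi$, and constants $\alpha_i=\bar v_i$ with $\bar v_n=\bar\upsilon$. On $(-1,1)$ it uses $\sigma_i(\theta)=\frac2\pi\arctan(\frac{\pi}{2c_i}\tan\frac{\pi\theta}2)$, so that $\ell_i=\max(\frac\pi{2c_i},\frac{2c_i}\pi)\ge1$. With $p_{n+1}=0$ and $\hat r_0=r_0$, it requires $|z_i(0)|<p_i$ and

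$$\begin{gathered}\varphi_i+\mu_i(p_i-q_i)<(\bar g_i+\underline g_i)\bar v_i,\quad\text{where}\\\varphi_i=F_i(0)+\hat r_{i-1}+\bar g_i(\bar v_i+p_{i+1}),\qquad\hat r_i=\ell_i\bar v_i\Big(\frac{\varphi_i}{q_i}+\frac{\mu_i(p_i-q_i)}{p_i}\Big).\end{gathered}\tag{12}$$

**Proposition 1.** Condition (12) implies (7). For every choice of its design parameters, it also forces

$$\bar\upsilon\ge\frac{(w_1+\mu(p-q))^n}{G_n(2q)^{n-1}}\prod_{i<n}(1+\rho_i)^{n-i}\rho_i^{\,n-1-i}.\tag{13}$$

Corollary 1 and Proposition 1 are proved in Section IV-D.

**Remark 3.** In the setting of Corollary 1 with $\bar d_i=0$ for $i\ge2$, the input demanded by [1] grows at least like $p^n$, and like $\rho_i^{2(n-i)-1}$ for $i<n$. The true orders are $p$ and $\rho_i^{n-i}$, and (10) attains them.

### C. Dependence on the system order

When $g_1,\dots,g_{n-1}$ are known constants, the stages need not be designed one at a time. Let $P(s)=s^n+\sum_{i=1}^n\gamma_is^{i-1}$ be the Butterworth polynomial, that is, the monic real Hurwitz polynomial with $|P(\mathrm i\nu)|^2=1+\nu^{2n}$. For $\Omega>0$, consider the following controller, whose only state is $\zeta_n$:

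$$\begin{gathered}\zeta_i=\Omega^{2-i}G_{i-1}x_i\ \ (i<n),\qquad\dot\zeta_n=-\Omega\sum_{i=1}^n\gamma_i\zeta_i,\quad\zeta_n(0)=0,\\\chi=\Omega^{n-2}\zeta_n/G_{n-1},\qquad\upsilon=-\bar\upsilon\operatorname{sat}\big(\Omega(\xi_n-\chi)\big).\end{gathered}\tag{14}$$

Fix the constants in Assumptions 1–4. For each $q$, take any performance function with limit $q$, and define the *normalized accuracy*

$$\Lambda(q)=q\,\big(G_nU^*/w_1^n\big)^{1/(n-1)}.\tag{15}$$

Let $\Lambda^-$ and $\Lambda^+$ be its lower and upper limits as $q\downarrow0$.

**Theorem 3.** Let Assumptions 1–4 hold, with $x(0)=0$ and $\rho_1=\dots=\rho_{n-1}=\rho$. The ratio $\rho_n$ is arbitrary.

(i) If $\rho=1$, then
$$\frac{2n}\pi-Cn^{1/3}\log n\le\Lambda^-\le\Lambda^+\le\frac{2n}\pi+Cn^{2/3},$$
and the upper bound is obtained with (14).

(ii) If $\rho>1$ and $m=\lceil8e\rho/(\rho-1)\rceil$, then
$$4^{-m-3}\,2^{n/(2m)}\le\Lambda^-\le\Lambda^+\le33^2(33\rho)^{n/2},$$
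and the upper bound is obtained with (5), (10).

*Proof:* See Section IV-E.

**Remark 4.** By (13), the normalized accuracy certified in [1] is at least $2^{n/2-1}$, even for $\rho=1$. Theorem 3 shows that exponential growth can be avoided exactly when $\rho=1$.

## IV. Stability and Feasibility Analysis

### A. Preliminaries for the analysis

In Lemmas 1–3, assume that $q\le\bar v_0/2$ and that a causal controller achieves $(\psi,U)$. Fix $t_0\ge0$. For $i\le n$, let $X_i=X_i(t_0)$ be the supremum of $|x_i(t)|$ over all scenarios and all $t\ge t_0$. Put $X_{n+1}=U$.

Any scenario can be changed from a time $t_1\ge t_0$ onward. By causality, this leaves $x(t_1)$ unchanged, and the new trajectory still obeys the bounds $X_i$. The *neutral continuation* sets $f_i=d_i=0$ and $g_i=\underline g_i$ for all $i$, and holds $y_d$ constant.

**Lemma 1.** The $X_i$ are finite and positive. With $\omega_i=\underline g_iX_{i+1}/X_i$,

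$$w_i\le4\underline g_iX_{i+1}\qquad(1\le i\le n),\tag{16a}$$

$$\bar g_{i-1}X_i^2\le4\underline g_iX_{i-1}X_{i+1},\quad\text{that is,}\quad\omega_i\ge\rho_{i-1}\omega_{i-1}/4\qquad(2\le i\le n),\tag{16b}$$

$$k_iX_j\le8\cdot4^{i-j}\underline g_iX_{i+1}\qquad(1\le j\le i\le n).\tag{16c}$$

*Proof: Step 1 (finiteness).* In the neutral continuation from $t_1$, we have $x_1^{(j)}=G_jx_{j+1}$ for $j\le n$. The Taylor polynomial of $x_1$ of degree $n-1$ at $t_1$ is therefore bounded by $\psi(0)+G_nU$ on $[t_1,t_1+1]$. Hence its coefficients $G_jx_{j+1}(t_1)/j!$ are bounded independently of $t_1$ and of the scenario.

*Step 2 (proof of (16a)).* Move $y_d$ to $\bar v_0$ and hold it there. Take $f_i=k_i\xi_1$, $d_i=\bar d_i$ and $g_i=\underline g_i$. For large $t$,
$$\dot x_i\ge k_i(\bar v_0-\psi(t))+\bar d_i-\underline g_iX_{i+1}.$$
Since $x_i$ is bounded and $q\le\bar v_0/2$, it follows that

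$$k_i\bar v_0+\bar d_i\le2\underline g_iX_{i+1}.\tag{17}$$

Next take $f_1=d_1=0$ and $g_1=\underline g_1$, and from a late time $t_1$ move $y_d$ from $\bar v_0$ to $-\bar v_0$ at speed $r_0$. The output must travel at least $2\bar v_0-2\psi(t_1)$ in time $2\bar v_0/r_0$. Letting $t_1\to\infty$ gives $r_0\le2\underline g_1X_2$. With (17), this proves (16a) and $X_2>0$.

*Step 3 (proof of (16b)).* Continue neutrally from $t_1\ge t_0$, except that $g_{i-1}=\bar g_{i-1}$. Taylor's formula for $x_{i-1}$ gives
$$\bar g_{i-1}\big(|x_i(t_1)|u-\underline g_iX_{i+1}u^2/2\big)\le2X_{i-1}\qquad(u\ge0).$$
Take the supremum over $t_1$ and scenarios, and then over $u$. This gives the first form of (16b). Since $X_2>0$, that inequality also shows that every $X_i$ is positive.

*Step 4 (proof of (16c)).* Choose $\varsigma=\pm1$ with $\varsigma x_i(t_1)\ge0$. Continue neutrally, except that $f_i=\varsigma k_i|\xi_j|$. If $j<i$, then $|\dot x_j|\le\omega_jX_j$. If $j=i$, then $\varsigma\dot x_i\ge-\omega_iX_i$. In both cases,
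$$|x_j(t_1+u)|\ge|x_j(t_1)|-\omega_jX_ju.$$
Using $|\xi_j|\ge|x_j|-\bar v_0$ and (17), we obtain
$$\varsigma\dot x_i(t_1+u)\ge k_i\big(|x_j(t_1)|-\omega_jX_ju\big)-3\omega_iX_i.$$
Integrate over $0\le u\le1/\omega_j$, noting that $\varsigma x_i$ can increase by at most $X_i$. Taking the supremum of $|x_j(t_1)|$ gives $k_iX_j\le(2\omega_j+6\omega_i)X_i$. Finally, $\omega_j\le4^{i-j}\omega_i$ by (16b). ∎

**Lemma 2.** Put $\hat X_i=\kappa^{i(i-1)/2}X_i$. For every $i\in\mathbb N_n$,

$$N_i(\hat X)\le\frac{44}{\eta\kappa}\underline g_i\hat X_{i+1},\qquad w_i\le\frac4\kappa\underline g_i\hat X_{i+1},\qquad\omega_1\hat X_i\le\frac1\kappa\underline g_i\hat X_{i+1}.$$

*Proof:* By (16b), the quadratic term of $N_i(\hat X)$ is at most $\frac{32}{\eta\kappa}\underline g_i\hat X_{i+1}$. The rescaling multiplies $X_{i+1}/X_j$ by at least $\kappa^{i-j+1}$. Since $\kappa\ge8$ and $\eta\le1/4$, (16c) bounds the linear terms by
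$$\frac{24}\kappa\sum_{l\ge0}(4/\kappa)^l\,\underline g_i\hat X_{i+1}\le\frac{12}{\eta\kappa}\underline g_i\hat X_{i+1}.$$
The second inequality follows from (16a). The third follows from $\omega_1\le4^{i-1}\omega_i$ and $\omega_i\hat X_i=\kappa^{-i}\underline g_i\hat X_{i+1}$. ∎

Inequality (16b) forces the rates $\omega_i$ to grow only when the gain ratios exceed $4$. The next lemma gives growth for every ratio above $1$.

**Lemma 3.** If $\rho_1=\dots=\rho_{n-1}=\rho>1$ and $m$ is as in Theorem 3, then $\omega_i\ge4^{-m}2^{i/m-1}\omega_1$ for $i\in\mathbb N_n$.

*Proof:* Put $\beta=1-1/\rho$, and let $j+m\le n+1$. Since $m\ge3$, we have $j+1\le n-1$. Continue a scenario from $t_1\ge t_0$ in two ways. Continuation I is neutral, and continuation II is neutral except that $g_{j+1}=\rho\underline g_{j+1}$. Set
$$\phi(u)=x_j^{\rm I}(t_1+u)-\rho^{-1}x_j^{\rm II}(t_1+u).$$
Then $\phi(0)=\beta x_j(t_1)$ and $\phi'(0)=\beta\underline g_jx_{j+1}(t_1)$, while the derivatives of orders $2,\dots,m-1$ vanish at $0$. Moreover, $|\phi(u)-\phi(0)|\le2X_j$ and $|\phi^{(m)}|\le2X_j\Pi$, where $\Pi=\omega_j\cdots\omega_{j+m-1}$.

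Apply Taylor's formula and take the supremum of $|x_{j+1}(t_1)|$. This gives $\beta\omega_ju\le2+2\Pi u^m/m!$. At $u=4/(\beta\omega_j)$, we get
$$\Pi\ge m!\,(\beta\omega_j/4)^m\ge\Big(\frac{m\beta\omega_j}{4e}\Big)^m\ge(2\omega_j)^m.$$
Thus $\omega_l\ge2\omega_j$ for some $l$ with $j<l<j+m$.

Start at $j_0=1$ and repeat this step while $j_r+m\le n+1$. We obtain indices with gaps below $m$ and $\omega_{j_r}\ge2^r\omega_1$. Given $i$, let $j_r$ be the last of them not exceeding $i$. Then $i-j_r<m$, so $r\ge(j_r-1)/m\ge i/m-1$. By (16b), $\omega_i\ge4^{-m}\omega_{j_r}$. ∎

The last two lemmas are proved in the Appendix.

**Lemma 4.** Let $h_1$ and $h_2$ be the impulse responses of $(1-1/P(s))/s$ and $s^{n-1}/P(s)$. Then
$$\|h_1\|_1\le2n/\pi+Cn^{2/3},\qquad\|h_2\|_1\le Cn.$$

**Lemma 5.** Let $\phi\in C^{n-1}[0,\infty)$, with $\phi^{(n-1)}$ being $1$-Lipschitz. Suppose that $\phi(0)=0$, $\phi'(0)=1$, and $\phi^{(l)}(0)=0$ for $2\le l<n$. Then
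$$\sup|\phi|\ge2n/\pi-Cn^{1/3}\log n.$$

### B. Proof of Theorem 1

The feedback is bounded and Lipschitz in the state, and (1) has linear growth. The closed loop therefore has a unique global solution. Let $[0,t^*)$ be the maximal interval on which $|z_i|<\psi_i$ for all $i\le n$, and put $z_{n+1}=0$.

On this interval, $|\xi_i|\le\psi_i+\alpha_{i-1}$ for $i\le n+1$. Hence $|f_i+d_i|\le F_i$. If $|\dot\upsilon_{i-1}|\le r_{i-1}$, which holds for $i=1$, then
$$\psi_i|\dot\theta_i|\le|\dot z_i|+|\dot\psi_i|\le R_i+\bar g_i(\alpha_i+\psi_{i+1}),$$
and so $|\dot\upsilon_i|\le r_i$. By induction, this bound holds for every $i$.

Since $1-\sigma_i(\theta_i)\le\ell_i(1-\theta_i)$,
$$\xi_{i+1}=z_{i+1}-\alpha_i\sigma_i(\theta_i)\le-(\alpha_i-\psi_{i+1})+\ell_i\alpha_i(1-\theta_i).$$
Condition (7) implies $\alpha_i-\psi_{i+1}\ge0$. Consequently,
$$\frac d{dt}(\psi_i-z_i)\ge-R_i+\underline g_i(\alpha_i-\psi_{i+1})-\bar g_i\ell_i\alpha_i(1-\theta_i)\ge-\frac{\bar g_i\ell_i\alpha_i}{\psi_i}(\psi_i-z_i).$$
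The same argument applies to $\psi_i+z_i$. The coefficient on the right is bounded, so by Gronwall's inequality neither quantity reaches zero in finite time. Hence $t^*=\infty$. This gives (2), and the estimates above bound all signals. ∎

### C. Proof of Theorem 2

*(i)* By (9c) and the monotonicity of $\psi$, we have $\psi_1\le\psi$ and $\alpha_n\le\bar\upsilon$. By induction on $i$, the initial condition gives $z_i(0)=x_i(0)$, $|\theta_i(0)|\le1-\eta$ and $\upsilon_i(0)=0$.

We verify (7) by induction on $i$, with $\ell_i=1/\eta$. If $i\ge2$ and (7) holds at stage $i-1$, then $R_{i-1}\le\underline g_{i-1}\psi_i$. Therefore
$$r_{i-1}\le2|\dot\psi_i|+\frac{8\bar g_{i-1}}\eta\frac{\psi_i^2}{\psi_{i-1}}.$$
Also $F_i\le k_i\bar v_0+\bar d_i+3k_i\sum_{j\le i}\psi_j$. Thus, for such $i$ and for $i=1$,
$$R_i\le w_i+N_i(\psi_1,\dots,\psi_i)+3|\dot\psi_i|.$$

The function $N_i$ is convex and positively homogeneous, hence subadditive. For $t<T$, the powers of $s$ in (10) give
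$$N_i(\psi_1,\dots,\psi_i)\le N_i(a)+s^{n-i}N_i(b),\qquad|\dot\psi_i|\le s^{n-i}nb_i/T.$$
By (9a) and (9b),
$$R_i\le\underline g_i(a_{i+1}+s^{n-i}b_{i+1})=\underline g_i(\alpha_i-\psi_{i+1}).$$
For $t>T$, (9a) gives $R_i\le\underline g_ia_{i+1}\le\underline g_i(\alpha_i-\psi_{i+1})$. Theorem 1 now applies.

*(ii)* Choose $t_0$ with $\psi(t_0)\le q/\eta$. Let $A=X(t_0)$ and $B=X(0)$, and set
$$a=\eta\hat A,\qquad b=(1-2\eta)\hat B,\qquad T=\frac{\eta B_1}{\underline g_1B_2}.$$
Since $\eta\kappa=44+3n\ge48$, Lemma 2 gives (9a) and (9b). We also have
$$a_1\le q,\qquad a_{n+1}+b_{n+1}\le\kappa^{n(n+1)/2}U,\qquad a_1+b_1\le(1-\eta)B_1.$$

It remains to show that $\psi(T)\ge(1-\eta)B_1$. Take any scenario and any $t_1\ge0$. If $t_1\ge T$, then $\psi(T)\ge|x_1(t_1)|$. If $t_1<T$, the neutral continuation gives
$$\psi(T)\ge|x_1(t_1)|-\underline g_1B_2T=|x_1(t_1)|-\eta B_1.$$
Taking the supremum proves the claim, and hence (9c).

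Finally, $B_i\ge|x_i^0|$, $(1-\eta)(1-2\eta)\ge1-3\eta$ and $\kappa(1-3\eta)\ge1$. These give the stated box. ∎

### D. Proofs of Corollary 1 and Proposition 1

*Corollary 1, lower bound.* Suppose that $(\psi,U)$ is achieved, and put $\lambda_i=\omega_i/\prod_{l<i}\rho_l$. Then $X_{j+1}=H_jX_1\lambda_1\cdots\lambda_j$. By (16b), $\lambda_i\ge4^{-n}(\lambda_1\cdots\lambda_j)^{1/j}$ for $i>j$. Hence
$$U\ge4^{-n^2}H_nX_1\Big(\frac{X_{j+1}}{H_jX_1}\Big)^{n/j}\qquad(j\in\mathbb N_n).$$
The right side is nonincreasing in $X_1$. Use (16a) and $X_1\le\psi(t_0)$, and let $t_0\to\infty$. This gives $U\ge4^{-n^2-n}H_nq\lambda^n$.

Next take $t_0=0$ and $j=1$. Since $\psi(3/\mu)<p/4$, the neutral scenario requires $\underline g_1X_2\ge\mu p/12$. With $X_1\le p$, we obtain $U\ge4^{-n^2}12^{-n}H_np\mu^n$.

*Corollary 1, upper bound.* Take $\eta=1/4$. For $K\ge1$ and $\nu>0$, let $V_{j+1}(\nu)=H_j\nu^jK^{j(j+1)/2}$ for $0\le j\le n$. From (4),

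$$\bar g_{i-1}\frac{V_i^2}{V_{i-1}}=\frac{\underline g_iV_{i+1}}K\quad(i\ge2),\qquad\nu V_i\le\frac{\underline g_iV_{i+1}}K.\tag{18}$$

Choose $K=32+15n$, $a=qV(\lambda)$, $b=\frac23pV(\mu)$ and $T=1/(5\mu)$. The definition of $\lambda$ gives $w_i\le\underline g_ia_{i+1}/K$, so (18) yields (9a) and (9b). Moreover,
$$a_1+b_1\le\tfrac{19}{24}p<pe^{-1/5}\le\psi(T),\qquad(1-\eta)b_1=p/2.$$
Theorem 2(i) gives $U^*\le K^{n(n+1)/2}H_n(q\lambda^n+p\mu^n)$. ∎

*Proposition 1.* For exponential funnels, $|\dot\psi_i|\le\mu_i(p_i-q_i)$, $|\dot\psi_i|/\psi_i\le\mu_i(p_i-q_i)/p_i$ and $F_i(t)\le F_i(0)$. Induction gives $r_i(t)\le\hat r_i$. Then (12) implies
$$R_i<\underline g_i\bar v_i-\bar g_ip_{i+1}\le\underline g_i(\bar v_i-\psi_{i+1}),$$
which proves (7).

For (13), put $M_1=\underline g_1\bar v_1$ and $M_i=\hat r_{i-1}+\bar g_ip_{i+1}$ for $i\ge2$. By (12),
$$M_1>w_1+\mu(p-q),\qquad\underline g_i\bar v_i\ge M_i,\qquad q_{i+1}\le M_i/\bar g_i\quad(i<n).$$
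Also $\varphi_1\ge\rho_1M_1$, and $\varphi_i\ge(1+\rho_i)M_i$ for $i\ge2$. Since $M_{i+1}\ge\hat r_i\ge\bar v_i\varphi_i/q_i$, the ratios $L_i=\underline g_iM_{i+1}/M_i$ satisfy $L_i\ge\varphi_i/q_i$. Therefore
$$L_1\ge\frac{(1+\rho_1)M_1}{2q},\qquad L_i\ge(1+\rho_i)\rho_{i-1}L_{i-1}\quad(2\le i<n).$$
Substituting into $G_n\bar\upsilon\ge M_1L_1\cdots L_{n-1}$ gives (13). ∎

### E. Proof of Theorem 3

*(i), upper bound.* Fix $\varepsilon>0$, and use (14) with
$$\Omega=(1+\varepsilon)w_1\|h_1\|_1/q,\qquad\bar\upsilon=(1+\varepsilon)\Omega^{n-1}w_1\|h_2\|_1/G_n.$$
Then $\Omega^{-1}\dot\zeta=\mathcal A\zeta+\Delta$ and $\zeta(0)=0$, where $\mathcal A$ is the companion matrix of $P$. Here
$$\Delta_1=f_1+d_1-\dot y_d,\qquad\Delta_i=\Omega^{1-i}G_{i-1}(f_i+d_i)\ \ (1<i<n),\qquad\Delta_n=0,$$
except that $\Omega^{2-n}G_{n-1}(\xi_n-\chi)$ is added to $\Delta_{n-1}$. In the time variable $\Omega t$, the transfer function from $\Delta_1$ to $\zeta_2$ is $-1/P$. Hence the impulse responses from $\Delta_1$ to $\zeta_1$ and to $\sum\gamma_i\zeta_i$ are $h_1$ and $h_2$.

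Fix $M>(w_1+1)\int_0^\infty\|e^{\mathcal At}\|dt$. Consider the maximal interval on which $\|\zeta\|<M$ and $|\xi_n-\chi|<1/\Omega$. In the following estimates, $O(\cdot)$ is uniform in time and in the scenario as $\Omega\to\infty$.

On this interval, $|\xi_1|\le\bar v_0+M/\Omega$, and $\|\bar\xi_i\|=O(\Omega^{i-2})$ for $i\ge2$. Thus $|\Delta_1|\le w_1+O(1/\Omega)$, and the other components of $\Delta$ are $O(1/\Omega)$. For small $q$, $\|\zeta\|$ therefore stays a fixed distance below $M$, and
$$|x_1|\le\frac{w_1\|h_1\|_1+O(1/\Omega)}\Omega<q,$$
$$|\dot\chi|+|f_n+d_n|\le\frac{\Omega^{n-1}}{G_{n-1}}\big(w_1\|h_2\|_1+O(1/\Omega)\big)\le\frac{1+\varepsilon/2}{1+\varepsilon}\,\underline g_n\bar\upsilon.$$
The second estimate makes $|\xi_n-\chi|$ decrease whenever $\Omega|\xi_n-\chi|>\frac{1+\varepsilon/2}{1+\varepsilon}$. So the interval is $[0,\infty)$, and (2) holds. Letting $q\downarrow0$ and then $\varepsilon\downarrow0$, Lemma 4 gives
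$$\Lambda^+\le\|h_1\|_1\|h_2\|_1^{1/(n-1)}\le2n/\pi+Cn^{2/3}.$$

*(i), lower bound.* Fix $\Lambda_0>\Lambda^-$ and $\delta\in(0,1/3)$. Along a sequence $q\downarrow0$, some causal controller achieves the input bound $U=\Lambda_0^{n-1}w_1^n/(G_nq^{n-1})$.

Take $q$ so small that $(1+\delta)q\le\delta\bar v_0$. Move $y_d$ to $(1-\delta)\bar v_0$, and hold it until a time $t_1$ with $\psi(t_1)\le(1+\delta)q$. For a time $\delta\bar v_0/r_0$, use two continuations that are neutral except for
$$\dot y_d=\mp r_0,\qquad d_1=\pm\bar d_1,\qquad f_1=\pm k_1\min\{|\xi_1|,(1-3\delta)\bar v_0\}.$$
In both, $\xi_1\ge(1-3\delta)\bar v_0$. Hence $\dot x_1^\pm=\underline g_1\xi_2^\pm\pm D$, where $D=w_1-3\delta k_1\bar v_0$.

Put $t_*=(D/(G_nU))^{1/(n-1)}$ and
$$\phi(u)=\frac{x_1^+(t_1+t_*u)-x_1^-(t_1+t_*u)}{2Dt_*}.$$
The continuations start from the same state. Thus $\phi$ satisfies the hypotheses of Lemma 5 on $[0,\delta\bar v_0/(r_0t_*)]$, and there
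$$|\phi|\le\frac{(1+\delta)q}{Dt_*}=(1+\delta)\Lambda_0(w_1/D)^{n/(n-1)}.$$
As $q\downarrow0$, we have $t_*\to0$, so these intervals exhaust $[0,\infty)$. By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^{n-1}$. Apply Lemma 5 to the limit, and then let $\delta\downarrow0$ and $\Lambda_0\downarrow\Lambda^-$.

*(ii), lower bound.* Let $q\le\bar v_0/2$, and suppose that $(\psi,U)$ is achieved. We have $G_nU=\underline g_1X_2\,\omega_2\cdots\omega_n$. By (16a), $\underline g_1X_2\ge w_1/4$ and $\omega_1\ge w_1/(4\psi(t_0))$. Apply Lemma 3 and let $t_0\to\infty$. This yields
$$\Lambda(q)\ge4^{-n/(n-1)}\,4^{-m}\,2^{(n+2)/(2m)-1}\ge4^{-m-3}\,2^{n/(2m)}.$$

*(ii), upper bound.* Take $\eta=1/4$, $K=33$, $a=qV(w_1/q)$ and $b=0$. For small $q$, (9a) holds at $i=1$ because $\underline g_1a_2=33w_1$. For $i\ge2$, (18) shows that the quadratic term equals $\frac{32}{33}\underline g_ia_{i+1}$. The remaining terms are $O(q^{2-i})$, whereas $a_{i+1}$ is a positive multiple of $q^{1-i}$. So (9a) holds for small $q$, and Theorem 2(i) gives $U^*\le a_{n+1}$. Hence
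$$\Lambda^+\le\rho^{n/2}\,33^{\,n(n+1)/(2(n-1))}\le33^2(33\rho)^{n/2}.\qquad∎$$

## V. Numerical Example and Discussion

Theorem 1 can be tuned directly, which avoids the large constants of Theorem 2. We illustrate this by calculation on Example 2 of [1]. Its data are
$$k=(0.5,1),\quad\underline g=\bar g=(5,7),\quad\bar d=(0.2,0.5),\quad\bar v_0=r_0=0.5,\quad x(0)=(0.5,-0.8),$$
with $\psi=0.08+0.92E$ and $E=e^{-0.9t}$.

The input bound used in [1] is $16$. No retuning of (12) can bring it down to $3$. Indeed, (12) requires $5\bar v_1>2.278$ and $\varphi_1>3.728$, so $7\bar\upsilon>\bar v_1\varphi_1/0.08>21.2$.

In (5), take $\sigma_i=\operatorname{sat}$ and
$$\psi_1=\psi,\qquad\psi_2=0.02+0.37E,\qquad\alpha_1=0.22+0.63E,\qquad\alpha_2=1.51.$$
Then $|z_1(0)|=0.5<1$ and $|z_2(0)|=0.375<0.39$. At the first stage,
$$R_1=0.99+1.288E\le1+1.3E=5(\alpha_1-\psi_2).$$
At the second stage,
$$R_2=\|(0.58+0.92E,\ 0.24+E)\|+0.5+0.9E+\frac{(0.22+0.63E)(2.19+6.288E)}{0.08+0.92E}.$$
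The quotient is an affine function plus a positive multiple of $1/(0.08+0.92E)$. Hence $R_2$ is convex in $E\in[0,1]$. Its endpoint values are below $7.16$ and $10.56$, while $7\alpha_2=10.57$. Theorem 1 therefore certifies the same performance with $\bar\upsilon=1.51$.

## VI. Conclusion

Virtual controls with shrinking amplitudes give a weaker feasibility condition than that of [1], and they separate the transient cost from the steady-state cost. Against time-varying uncertainty, and for $q\le\bar v_0/2$, the resulting test is necessary up to a small loss in the initial output error and a factor depending only on that loss and the order. For a start at rest with zero error and high accuracy, Butterworth feedback is asymptotically optimal in the order when the virtual gains are known. Any common uncertainty in those gains makes the growth exponential. We have not determined the exact constants at a fixed order, or the corresponding lower bounds for time-invariant plants.

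## Appendix: Proofs of Lemmas

The roots of $P$ are $s_k=\mathrm ie^{\mathrm i\vartheta_k}$, where $\vartheta_k=(2k-1)\pi/(2n)$ for $k\in\mathbb N_n$. We have $P(0)=1$, $\sum_ks_k^{-2}=0$, and
$$\tau:=-\sum_ks_k^{-1}=\frac1{\sin(\pi/2n)}=\frac{2n}\pi+O(1/n),\qquad\tau\le n.$$
Put $L=n\log n$. Expanding $P'/P=\sum_k(s-s_k)^{-1}$ at $0$, and using $|\mathrm i\nu-s_k|\ge\sin\vartheta_k$, gives

$$\Big|\frac{P'}P(s)-\tau\Big|\le2n|s|^2\quad(|s|\le\tfrac12),\qquad\Big|\frac{P'}P(\mathrm i\nu)\Big|\le CL\quad(\nu\in\mathbb R).\tag{19}$$

### A. Proof of Lemma 4

We use Carlson's inequality [17] in the form
$$\|\phi\|_1^2\le\|\Phi\|_2\|\Phi'\|_2,\qquad\Phi(\nu)=\int_{\mathbb R}\phi(t)e^{-\mathrm i\nu t}dt.$$
It follows from the Cauchy–Schwarz inequality with weight $c^2+t^2$, optimization over $c$, and Plancherel's theorem.

Let $Q(\nu)=e^{\mathrm i\nu\tau}/P(\mathrm i\nu)$. Then $Q(0)=1$ and $|Q|\le1$. By (19), $|Q'|\le CL\min(\nu^2,1)$. The function $\phi(t)=h_1(t+\tau)-\mathbf 1_{[-\tau,0]}(t)$ has transform $\Phi=(1-Q)/(\mathrm i\nu)$. Therefore
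$$|\Phi|\le C\min(L\nu^2,|\nu|^{-1}),\qquad|\Phi'|\le CL\min(|\nu|,|\nu|^{-1}).$$
So $\|\Phi\|_2\le CL^{1/6}$ and $\|\Phi'\|_2\le CL$. This gives
$$\|h_1\|_1\le\tau+CL^{7/12}\le2n/\pi+Cn^{2/3}.$$

The transform of $h_2$ is bounded by $\min(1,|\nu|^{-1})$. By (19), its derivative is bounded by $CL\min(1,|\nu|^{-1})$. Hence $\|h_2\|_1\le CL^{1/2}\le Cn$. ∎

### B. Proof of Lemma 5

We may assume that $\sup|\phi|\le n$. By enlarging $C$, we may also assume that $n\ge8$ and that $t_2:=\tau-3n^{1/3}\log n$ is positive.

Let $Y$ be the Laplace transform of $y(t)=\phi(t)-t$. We have $|y(t)|\le n+t$ and $|y^{(n)}|\le1$, and the derivatives of $y$ of orders $0,\dots,n-1$ vanish at $0$. Thus $Z(s)=Y(s+1/n)$ satisfies
$$|Z(s)|\le\min(2n^2,\ n|s|^{-n})\qquad(\operatorname{Re}s\ge0).$$
The product $ZP$ is analytic and bounded on this half-plane, and its modulus is at most $3n^2$ on the imaginary axis. The maximum principle for bounded analytic functions gives $|Z|\le3n^2/|P|$ throughout the half-plane.

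Put $u=n^{-1/3}$. Since $P$ is Hurwitz, $\log|P(u+\mathrm i\nu)|$ is the Poisson integral of $\frac12\log(1+\nu^{2n})$. This boundary function is a positive mixture of indicators of sets $\{|\nu|>c\}$. The Poisson integral of each such indicator is smallest at $\nu=0$. Hence $|P(u+\mathrm i\nu)|\ge P(u)$.

For $|\nu|\ge3$, we also have $|P(u+\mathrm i\nu)|\ge(|\nu|-1)^n$. Since $P(u)\le2^n$,
$$\int_{\mathbb R}\frac{d\nu}{|P(u+\mathrm i\nu)|}\le\frac6{P(u)}+\frac4{2^n}\le\frac{10}{P(u)}.$$
By (19), $\log P(u)\ge\tau u-2/3$. Laplace inversion on the line $\operatorname{Re}s=u+1/n$ now gives
$$|y(t_2)|\le5n^2e^{t_2/n}e^{u(t_2-\tau)+2/3}\le27/n.$$
Therefore $\sup|\phi|\ge t_2-27/n\ge2n/\pi-Cn^{1/3}\log n$. ∎
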